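\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mdframed,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Rep}{RepDim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}

\title{On the Growth of Mistakes under Pure Differential Privacy: A No-Signalling Perspective}
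\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every class of Littlestone dimension $d$ can be predicted online under \emph{pure} $\e$-Differential Privacy (DP) with $\mathrm{poly}(d)\log (T)/\e$ expected mistakes in $T$ rounds, when only the predictions are released. The growth stays logarithmic against adaptive adversaries, and logarithmic growth is necessary for every infinite class. Earlier private predictors for general Littlestone classes needed approximate DP, and learners that release their hypotheses under pure DP can be forced to make $\Omega(T)$ mistakes already at $d=2$. The proof constructs, for every Littlestone class, a signed measure on hypotheses that is a probability distribution on any $T$ points and gives every realisable labelling mass $(T+d)^{-O(d)}$. The same algorithm determines the growth of mistakes of pure DP learners for every class: it is bounded, $\Theta(\log T)$, or $\Theta(T)$. As far as the horizon is concerned, this gives the tight bounds asked for by Dmitriev, Szab\'o and Sanyal~\cite{DSS24}.
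\end{abstract}

\section{Introduction}\label{sec:intro}

In realisable online classification, an algorithm labels $T$ instances one at a time and is told the correct label after each prediction. Without privacy, the optimal number of mistakes for a class $\cH$ is governed by its Littlestone dimension $\Ldim(\cH)$ and does not grow with $T$~\cite{Lit88}. Sanyal and Ramponi~\cite{SR22} asked how much of this survives under Differential Privacy (DP). For approximate DP and \emph{learners}, which release a hypothesis in every round, the answer is now known. Every class of finite Littlestone dimension can be learned with $O(\log T)$ mistakes~\cite{GL21,LWY25,Lyu25}. Dmitriev, Szab\'o and Sanyal~\cite{DSS24} and Cohen et al.~\cite{CLNSS24} gave the first lower bounds of this order, and Li, Wang and Ye~\cite{LWY24} extended them to all learners and all non-trivial classes for small $\delta$.

Pure DP, which allows no probability of privacy failure, behaves differently. Dmitriev et al.\ asked for generic pure DP algorithms and for tight bounds on their mistakes. Li et al.~\cite{LWY24} showed that a pure DP learner exists exactly when the representation dimension $\Rep(\cH)$ is finite, with an upper bound of order $(\log T\log\log T)^2$. This condition is restrictive: it fails for a class of lines of Littlestone dimension two~\cite{FX15}. Against an adaptive adversary, no infinite class has a pure DP learner at all~\cite{LWY24}.

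These obstacles concern the released hypotheses. Littlestone's game, however, asks only for a label in each round. A private \emph{predictor} releases just this label, and must hide each example from the predictions made in all other rounds~\cite{KMMNS23}. Private predictors are known for all Littlestone classes~\cite{KMMNS23,San26}, but they rely on advanced composition or on stability-based selection, and both require $\delta>0$. It is therefore natural to ask whether pure DP limits what can be predicted online.

\paragraph{Main Result} We show that it does not, and we determine the resulting growth of mistakes for every infinite class.

\begin{corollary}[Informal corollary of Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}]
Fix $\e\in(0,1]$ and an infinite class $\cH$. The optimal expected number of mistakes of a pure $\e$-DP online predictor for $\cH$ is
\[
\Theta(\log T)\quad\text{if }\Ldim(\cH)<\infty,\qquad\qquad \Theta(T)\quad\text{otherwise.}
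\]
This holds against both oblivious and adaptive adversaries.
\end{corollary}

The second case needs linearly many mistakes even without privacy, so pure DP prediction is possible exactly when non-private prediction is. For $d=\Ldim(\cH)$, our bound against oblivious adversaries is $O(d^4\log(2d)\log (T)/\e)$. Against adaptive adversaries we prove both $(2d)^{O(d)}\log(T)/\e$ and $O(d^3\log^7 (T)/\e^2)$. Table~\ref{tab} compares these results with earlier work.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Released; adversary & Infinite class with & Previous bound & This paper\\
\midrule
Predictions; oblivious & $\Ldim<\infty$ & trivial $O(T)$ & $\Theta(\log T)$\\
Predictions; adaptive & $\Ldim<\infty$ & trivial $O(T)$ & $\Theta(\log T)$\\
Hypotheses; oblivious & $\Rep<\infty$ & $O((\log T\log\log T)^2)$ \cite{LWY24} & $\Theta(\log T)$\\
Hypotheses; adaptive & any dimension & $\Theta(T)$ \cite{LWY24} & \\
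\bottomrule
\end{tabular}
\caption{\small Growth of mistakes under pure DP, for a fixed class and fixed $\e$. Each bound holds for all classes in its row. The lower bound in the third row is from~\cite{LWY24}.}
\label{tab}
\end{table}

The main step is a structural property of Littlestone classes. Pure DP learning needs a random hypothesis, chosen without looking at the data, that has a noticeable chance of fitting any realisable sample. A Littlestone class need not have one. We show that it always has a \emph{local} substitute: a consistent family of distributions, one for each set of at most $T$ points (Theorem~\ref{thm:local}). Such a family can be sampled online, and the question asked in one round has no effect on the distribution of the other answers. This \emph{no-signalling} property is all that a private predictor needs.

Section~\ref{sec:discussion} gives further consequences. Every private algorithm for finitely many experts becomes a private predictor for any Littlestone class, with no loss in privacy, and this also covers the agnostic setting. For learners, our algorithm closes the gap left in~\cite{LWY24} and classifies all classes into three growth rates (Theorem~\ref{thm:learn}). We do not determine the optimal power of $d$, or the growth of mistakes of predictors for finite classes. We also make no claim of computational efficiency.

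\section{Preliminaries}\label{sec:prelim}

Throughout, $\cH\subseteq\{0,1\}^{\cX}$, $T\ge2$ and $\e\in(0,1]$. Logarithms are natural.

\subsection{Online Learning}

\begin{definition}[Learners and predictors]
A stream is a sequence of examples $(x_t,y_t)\in\cX\times\{0,1\}$, $t\in[T]$. In round $t$:
\begin{mdframed}[nobreak=true]
\begin{itemize}
\item a \emph{learner} releases $\hat f_t\in\{0,1\}^{\cX}$ and then receives $(x_t,y_t)$; its prediction is $\hat y_t=\hat f_t(x_t)$;
\item a \emph{predictor} receives $x_t$, releases $\hat y_t\in\{0,1\}$, and then receives $y_t$.
\end{itemize}
\end{mdframed}
The number of mistakes is $M=\sum_{t}\one\{\hat y_t\ne y_t\}$.
\end{definition}

An \emph{oblivious} adversary fixes the stream in advance. An \emph{adaptive} one chooses $(x_t,y_t)$ after seeing what was released in earlier rounds. Mistake bounds refer to \emph{realisable} streams, that is, streams consistent with some $h\in\cH$.

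\paragraph{Littlestone dimension} Consider a complete binary tree whose internal nodes carry points of $\cX$ and whose two edges out of each node carry the labels $0$ and $1$. A class shatters the tree if the examples along each root-to-leaf path are realisable. Its Littlestone dimension is the largest depth of a tree that it shatters. If both labels of a point left a subclass of full dimension, their trees could be joined into a deeper one. This gives the Standard Optimal Algorithm (SOA).

\begin{fact}[\cite{Lit88}]\label{fact:soa}
Every non-empty class $\cG$ of finite Littlestone dimension has an \emph{SOA function} $g\in\{0,1\}^{\cX}$: for every $x$, the class $\{f\in\cG:f(x)\neq g(x)\}$ is empty or has smaller Littlestone dimension than $\cG$.
\end{fact}

\subsection{Differential Privacy}

\begin{definition}[Private learners and predictors]\label{def:dp}
An algorithm is $(\e,\delta)$-DP if, for any two streams $\tau,\tau'$ that differ only in one round $s$, and any event $O$,
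\[
\Pr[\mathrm{view}(\tau)\in O]\le e^{\e}\Pr[\mathrm{view}(\tau')\in O]+\delta .
\]
The view is $(\hat f_t)_{t\in[T]}$ for a learner and $(\hat y_t)_{t\ne s}$ for a predictor. The streams need not be realisable. We write $\e$-DP, or pure DP, when $\delta=0$.
\end{definition}

For predictors this is joint DP~\cite{KPRRU15}, and it protects both $x_s$ and $y_s$. When $\delta=0$ it implies the challenge DP of~\cite{KMMNS23}, in which the examples and the round $s$ are chosen adaptively. Indeed, for a deterministic attacker each possible view determines $s,\tau,\tau'$, and the view has the same probability as on these fixed streams.

\paragraph{Representation dimension} $\Rep(\cH)$~\cite{BNS19} is the least $R$ for which there is a random set $V\subseteq\{0,1\}^{\cX}$ with $|V|\le e^R$ and the following property. For every $h\in\cH$ and every distribution $P$ on $\cX$, with probability at least $3/4$ some $v\in V$ has $P(v\neq h)\le1/4$.

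\paragraph{Monitoring mistakes} We run AboveThreshold on a count of mistakes, with threshold $2\theta$, and call it a \emph{monitor}.

\begin{fact}[{\cite[Theorems 3.23 and 3.24]{DR14}}]\label{fact:monitor}
Let $\theta\ge64\log(T)/\e$. The monitor reads at most $T$ bits, and its stopping time is $(\e/2)$-DP in these bits. There is an event, determined by its own randomness and of probability at least $1-T^{-2}$, on which it is \emph{accurate}: on any input, it does not stop before reading $\theta$ ones, and it reads at most $3\theta+1$ ones.
\end{fact}

\section{Related work}\label{sec:related}

In the batch setting, pure DP learnability is characterised by the representation dimension~\cite{BNS19}, and approximate DP learnability by the Littlestone dimension~\cite{ABLMM22}. Feldman and Xiao~\cite{FX15} related the former to one-way communication and proved that it is at least a constant times the latter. They also showed that lines in $\mathbb F_p^2$ have representation dimension $\Omega(\log p)$. The disjoint union of these classes over all primes thus has $\Ldim=2$ and $\Rep=\infty$.

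Private online learners for Littlestone classes were first given by Golowich and Livni~\cite{GL21}. Lyu~\cite{Lyu25} obtained polynomial dependence on $d$, and Li et al.~\cite{LWY25} obtained logarithmic growth against adaptive adversaries. For predictors, Kaplan et al.~\cite{KMMNS23} proved a bound of $(d/\e)^2\,\mathrm{polylog}(T/\delta)$. Cohen et al.~\cite{CLNSS24} removed the dependence on $T$ for point functions, and Sanyal~\cite{San26} did so for all Littlestone classes. All these bounds become vacuous as $\delta\to0$. Under pure DP, Asi et al.~\cite{AFKT23} treated finite classes, and Li et al.~\cite{LWY24} reduced classes of finite representation dimension to that case.

Several of our tools have close predecessors. The rank of Section~\ref{sec:rank} is a variant of the irreducibility of Ghazi et al.~\cite{GGKM21} and Lyu~\cite{Lyu25}. A rank with counting bounds also underlies the approximate DP batch learner of Moran and Yan~\cite{MY26}, and Lemmas~\ref{lem:isolate} and~\ref{lem:count} should be regarded as versions of this machinery. Enlarging a class so that non-members have short certificates, and counting with such certificates, come from query learning~\cite{Heg95,CF20}. Resampling a hypothesis whenever a monitor stops is the scheme of~\cite{AFKT23}. Removing $\delta$ by mixing with a data-independent distribution is folklore when the output space is finite.

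The new ingredient is Theorem~\ref{thm:local}, which replaces that data-independent distribution when none exists. Consistent local distributions are familiar from the Sherali--Adams hierarchy~\cite{SA90}. The closest learning-theoretic statement is the cover of a Littlestone class by $O(T^d)$ experts~\cite{BPS09}. Those experts store past instances, so changing one instance can change all of their later advice.

\section{Online Prediction of Littlestone classes under Pure Differential Privacy}\label{sec:main}

We first define the object that our predictor uses in place of a probabilistic representation.

\begin{definition}[Local representation]\label{def:local}
A \emph{$(T,\gamma)$-local representation} of a class $\cG$ assigns to each $Z\subseteq\cX$ with $|Z|\le T$ a probability distribution $\mu_Z$ on $\{0,1\}^Z$ such that
\begin{enumerate}
\item if $Z'\subseteq Z$, then $\mu_{Z'}$ is the marginal of $\mu_Z$ on $Z'$;
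\item $\mu_Z(f|_Z)\ge\gamma$ for every $f\in\cG$.
\end{enumerate}
\end{definition}

A local representation defines a randomised procedure, which we call a \emph{box}, that labels up to $T$ instances online. The box draws each new label from its conditional distribution given the earlier answers, and repeats its answer on a repeated instance. Write $\mu(\mathbf x,\mathbf u)$ for the probability that it answers the sequence $\mathbf x$ with the bits $\mathbf u$. The first property gives, for every position $s$,
\begin{equation}\label{eq:ns}
\sum_{u_s\in\{0,1\}}\mu(\mathbf x,\mathbf u)=\mu(\mathbf x_{-s},\mathbf u_{-s}).
\end{equation}
The box remembers $x_s$, yet its other answers reveal nothing about it.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\Ldim(\cH)=d$ with $1\le d<\infty$.
\begin{enumerate}
\item There is an $\e$-DP predictor with $\E[M]=O\bigl(d^4\log(2d)\log(T)/\e\bigr)$ against every oblivious adversary.
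\item There is an $\e$-DP predictor with $\E[M]\le(2d)^{O(d)}\log(T)/\e$ against every adaptive adversary.
\end{enumerate}
\end{theorem}

The dependence on $T$ and $\e$ cannot be improved for any infinite class. The short proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Fix $\e$ and let $T\to\infty$. If $\cH$ is infinite, then every $\e$-DP predictor has a realisable stream with $\E[M]\ge(1-o(1))\log(T)/\e$. For the class of subsets of $\mathbb N$ of size at most $d$, which has Littlestone dimension $d$, the bound is $(d-o(1))\log(T)/\e$.
\end{proposition}

Theorem~\ref{thm:main} rests on the following statement, which does not involve privacy.

\begin{theorem}\label{thm:local}
Every class of Littlestone dimension $d\ge1$ has a $(T,\gamma)$-local representation with $\gamma=\frac14\bigl(4T+O(d^3)\bigr)^{-4d/3}$.
\end{theorem}

The exponent is optimal up to a constant factor, since sets of size at most $d$ force $\gamma\le1/\binom Td$. Finite dimension is also necessary. The paths of a shattered tree of depth $T$ have probabilities summing to one, so such a tree forces the trivial value $\gamma\le2^{-T}$.

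The idea of the construction is to allow negative mass. For point functions on $N$ points, give each point function mass $1/T$ and the zero function mass $1-N/T$. The latter is negative when $N>T$. On a set $Z$ of at most $T$ points, however, the unseen point functions look like the zero function, and the all-zero labelling gets mass $1-|Z|/T\ge0$. In general, we give each hypothesis $f$ a rank and a neighbourhood, defined by a few labels, in which all other hypotheses have smaller rank. We then prescribe the \emph{total} mass of this neighbourhood to be $B^{\rk f}$. These conditions form a triangular linear system. For $B$ polynomial in $T$, fixing $T$ further labels to agree with $f$ removes at most half of that mass, and this gives positivity.

To predict, we select a hypothesis of high rank and low error, and replace it when it has made many mistakes. The set of candidates depends on the data, which normally forces $\delta>0$. We therefore add a box as one more candidate. Any pattern of answers that a disappearing candidate could produce can also be produced by the box.

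\subsection{A rank on hypotheses}\label{sec:rank}

Let $m=c_0d$, where $c_0\ge4$ is an absolute integer constant fixed in Appendix~\ref{app:learn}. Let $\cF\supseteq\cH$ consist of all functions that, on every set of at most $m$ points, agree with some member of $\cH$. A tree of depth $d+1\le m$ shattered by $\cF$ would be shattered by $\cH$, so $\Ldim(\cF)=d$.

The letters $C,D$ denote finite partial labellings of $\cX$, and $D\subseteq C$ means that $C$ extends $D$. We write $D+(x,b)$ for $D$ with one more label. Let $[D]=\{f\in\cF:D\subseteq f\}$, and put
\[
\sigma(D)=\Ldim([D])+|D|/4,
\]
with $\sigma(D)=-\infty$ if $[D]=\emptyset$. We fix a \emph{certificate} $D_f\subseteq f$ with $|D_f|\le m$ for every $f\in\{0,1\}^{\cX}$.
\begin{itemize}
\item If $f\in\cF$, let $\rk f=\min_{D\subseteq f}\sigma(D)$, and let $D_f$ attain the minimum. Since $\sigma(\emptyset)=d$, we have $0\le\rk f\le d$ and $|D_f|\le4d$.
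\item If $f\notin\cF$, let $D_f$ be a restriction of $f$ to at most $m$ points that no member of $\cH$ extends. Then $[D_f]=\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:isolate}
Let $f\in\cF$ and let $x$ be outside the domain of $D_f$. Then
\[
\sigma\bigl(D_f+(x,1-f(x))\bigr)\le\rk f-3/4 .
\]
In particular, every $f'\in[D_f]\setminus\{f\}$ has $\rk f'\le\rk f-3/4$.
\end{lemma}
\begin{proof}
By minimality of $D_f$, adding the label $(x,f(x))$ lowers the dimension by at most $1/4$, and hence not at all. The opposite label therefore lowers the dimension by at least one or leaves the empty class.
\end{proof}

\subsection{Constructing the local representation}

Put $L=T+2md(d+1)$ and $B=(4L)^{4/3}$, with $B^{-\infty}=0$. Call $C$ a \emph{cell with centre} $f\in\cF$ if $D_f\subseteq C\subseteq f$.

\begin{lemma}\label{lem:partition}
Let $D\subseteq C$. Then $[C]$ is a finite disjoint union of sets $[C_i]$, where each $C_i\supseteq C$ is a cell with some centre $f_i$, and
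\[
|C_i|\le|C|+m(d+1),\qquad \sum_iB^{\rk f_i}\le2B^{\sigma(D)} .
\]
\end{lemma}
\begin{proof}
If $[D]=\emptyset$, take the empty union. Otherwise we use induction on $\ell=\Ldim([D])$, with the size bound $|C|+m(\ell+1)$. Let $g$ be an SOA function of $[D]$. By Fact~\ref{fact:soa}, $g$ extends $D$. Moreover, adding to $D$ a label that disagrees with $g$ lowers the dimension or empties the class, and so lowers $\sigma$ by at least $3/4$.

If $C$ contains such a label, add it to $D$ and apply the induction hypothesis. Otherwise $C\subseteq g$. List the at most $m$ points labelled by $D_g$ but not by $C$, and split $[C]$ according to the first of them at which a function disagrees with $g$. The part with no disagreement is $[C\cup D_g]$. It is empty if $g\notin\cF$. If $g\in\cF$, it is given by a cell with centre $g$, and $\rk g\le\sigma(D)$. Each other part is given by at most $|C|+m$ labels, including some $(x,1-g(x))$. Apply the induction hypothesis to it with $D+(x,1-g(x))$. The total is at most $B^{\sigma(D)}+2mB^{\sigma(D)-3/4}\le2B^{\sigma(D)}$.
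\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We construct a local representation of the larger class $\cF$.

The functions $\one_{[D_f]}$, $f\in\cF$, are linearly independent as real functions on $\cF$. Indeed, take a finite combination with non-zero coefficients, and evaluate it at an index $f$ of largest rank. By Lemma~\ref{lem:isolate} only the term of $f$ contributes. There is therefore a linear functional $\nu$ on their span with
\[
\nu(\one_{[D_f]})=B^{\rk f}\qquad(f\in\cF).
\]
We abbreviate $\nu(\one_{[C]})$ by $\nu(C)$.

\medskip\noindent\textbf{Claim.} \emph{Let $0\le j\le2d$ and $D\subseteq C$, with $\sigma(D)<3j/4$ and $|C|\le L-jm(d+1)$. Then $\one_{[C]}$ lies in the span and $0\le\nu(C)\le2B^{\sigma(D)}$. If $[C]\neq\emptyset$, then $\nu(C)\ge1/2$.}
\medskip

For $j=0$ we have $[C]=[D]=\emptyset$. Let $j\ge1$, and take a cell $C_i$ with centre $f$ from Lemma~\ref{lem:partition}. Split $[D_f]\setminus[C_i]$ according to the first point of $C_i$ at which a function disagrees with $f$. This gives at most $|C_i|\le L$ sets $[C']$, each with $|C'|\le|C_i|\le L-(j-1)m(d+1)$. Each $C'$ extends some $D'=D_f+(x,1-f(x))$. By Lemma~\ref{lem:isolate} and $D\subseteq f$,
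\[
\sigma(D')\le\rk f-3/4\le\sigma(D)-3/4<3(j-1)/4 .
\]
By induction, $\one_{[C']}$ lies in the span and $0\le\nu(C')\le2B^{\rk f-3/4}=B^{\rk f}/(2L)$. Subtracting these sets from $[D_f]$ shows that $\one_{[C_i]}$ lies in the span and
\[
\tfrac12B^{\rk f}\le\nu(C_i)\le B^{\rk f}.
\]
Summing over the cells proves the claim.

Now take $j=2d$ and $D=\emptyset$. For each labelling $C$ of a set $Z$ with $|Z|\le T$, define $\mu_Z(C)=\nu(C)/\nu(\emptyset)$. These numbers are non-negative. They sum to one and have consistent marginals, because $\nu$ is linear and $\one_{[C]}=\one_{[C+(x,0)]}+\one_{[C+(x,1)]}$. If $[C]\ne\emptyset$, then $\mu_Z(C)\ge1/(4B^d)$, as required.
\end{proof}

\subsection{The private predictor}\label{sec:predictor}

We may assume $T\ge\max\{d,1/\e\}$, since otherwise a constant predictor meets all our upper bounds. Let $\mu$ be the $(T,\gamma)$-local representation of $\cF$ just constructed, so that $\log(1/\gamma)=O(d\log T)$. Given an integer $K\geq1$, to be chosen later, put
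\[
n=(m+4d+4)^d,\quad \kappa=4\log(8n),\quad \xi=\frac{\e}{8K},\quad
\lambda=4\log\frac{4nT}{\xi\gamma},\quad \Delta=\frac{2(\kappa+\lambda)}{\xi}.
\]
For a finite list $S$ of examples, let $\err_S(f)$ be the number of errors of $f$ on $S$. For $f\in\cF$ define
\[
s_S(f)=\rk f-\frac{\err_S(f)}{\Delta},\qquad
s_S^*=\max\Bigl\{0,\max_{f\in\cF}s_S(f)\Bigr\},\qquad
\gap_S(f)=s_S^*-s_S(f).
\]
The set of \emph{candidates} is $\cN_S=\{f\in\cF:\gap_S(f)<1/2\}$. Its size is bounded independently of $T$, which is why our bounds contain only one factor of $\log T$.

\begin{lemma}\label{lem:count}
For every $S$, realisable or not, $|\cN_S|\le n$.
\end{lemma}
\begin{proof}
Fix any $g\in\{0,1\}^{\cX}$. Put weight $1$ on each point of $D_g$. If $g$ errs on $S$, spread a further weight $4d+3$ evenly over its errors. We claim that every $f\in\cN_S\setminus\{g\}$ disagrees with $g$ on weight at least $1$.

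This is clear if $f\notin[D_g]$. Otherwise $g\in\cF$ and $\rk g\ge\rk f+3/4$. As $s_S(g)<s_S(f)+1/2$, we get $\err_S(g)>\err_S(f)+\Delta/4$. As $s_S(f)>-1/2$, we get $\err_S(f)<(d+1/2)\Delta$. Hence $f$ is correct on at least a $1/(4d+3)$ fraction of the errors of $g$, which proves the claim.

Let $\cG\subseteq\cN_S$ be finite with $\Ldim(\cG)=\ell$, and let $g$ be its SOA function. By averaging, at some point at least $(|\cG|-1)/(m+4d+3)$ members of $\cG$ disagree with $g$. They form a class of smaller dimension. Induction, starting from $|\cG|=1$ at $\ell=0$, gives $|\cG|\le(m+4d+4)^\ell$.
\end{proof}

A \emph{rule} is either a function in $\cF$ or a fresh box. To \emph{draw a rule from $S$}, we choose one with probability proportional to its weight. The box has weight $1/4$, and $f\in\cF$ has weight
\[
\omega_S(f)=\exp\Bigl(-\kappa\gap_S(f)-\lambda\max\{0,\gap_S(f)-1/4\}\Bigr)\cdot\one\{f\in\cN_S\}.
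\]
The gentle slope $\kappa$ keeps the choice unpredictable to the adversary. The slope $\lambda$ makes a candidate negligible compared with the box before it leaves $\cN_S$. Let $Q_S(\mathbf x,\mathbf u)$ be the probability that the drawn rule answers $\mathbf x$ with $\mathbf u$. Fixed functions and the box both satisfy~\eqref{eq:ns}, and hence so does $Q_S$.

\begin{lemma}\label{lem:stable}
If $S$ and $S'$ differ in one example, then $Q_S(\mathbf x,\mathbf u)\le e^{4\xi}Q_{S'}(\mathbf x,\mathbf u)$ for all $\mathbf x,\mathbf u$ of length at most $T$.
\end{lemma}
\begin{proof}
Each gap changes by at most $2/\Delta$, so the exponent in $\omega$ changes by at most $\xi$. At a gap of $1/2$ or more, the exponential is at most $e^{-\lambda/4}$. Therefore
\[
\omega_S(f)\le e^{\xi}\bigl(\omega_{S'}(f)+e^{-\lambda/4}\one\{f\in\cN_S\}\bigr).
\]
Let $G_S=\frac14\mu(\mathbf x,\mathbf u)+\sum_{f:f(\mathbf x)=\mathbf u}\omega_S(f)$ be the numerator of $Q_S(\mathbf x,\mathbf u)$. If no $f\in\cF$ answers $\mathbf x$ with $\mathbf u$, then $G_S=G_{S'}$. Otherwise $G_{S'}\ge\gamma/4$. Since $ne^{-\lambda/4}\le\xi\gamma/4$, Lemma~\ref{lem:count} gives
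\[
G_S\le e^{\xi}(G_{S'}+ne^{-\lambda/4})\le e^{2\xi}G_{S'}.
\]
The denominator is the same quantity for the empty sequence. Applying the bound to it with $S$ and $S'$ exchanged finishes the proof.
\end{proof}

The predictor has one more parameter, $\theta$.

\begin{mdframed}[nobreak=true]
Time is divided into \emph{epochs}, and every $K$ consecutive epochs form a \emph{cycle}. In each epoch:
\begin{itemize}
\item draw a rule from the list of examples seen so far in the current cycle;
\item predict with this rule, and feed the bits $\one\{\hat y_t\ne y_t\}$ to a fresh monitor with parameter $\theta$;
\item end the epoch when the monitor stops.
\end{itemize}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part take $K=\lceil100d\kappa\rceil$ and $\theta=\Delta/\kappa$. For the second take $K=20dn$ and $\theta=\Delta$. In both cases $\theta\ge16\lambda/\e\ge64\log(T)/\e$, so Fact~\ref{fact:monitor} applies. Also $\kappa=O(d\log(2d))$ and $\kappa+\lambda=O(d\log T)$.

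\medskip\noindent\textbf{Privacy.} Fix a division of $[T]$ into epochs $E_1,E_2,\dots$ and a sequence of predictions $\mathbf u$. On a given stream, their joint probability is
\[
\prod_j Q_{S_j}(\mathbf x_{E_j},\mathbf u_{E_j})\,A_j .
\]
Here $S_j$ lists the examples that precede $E_j$ in its cycle. The factor $A_j$ is the probability that the monitor, given the mistake bits of $E_j$, stops at the end of $E_j$. For the last epoch it is the probability that the monitor does not stop earlier.

Change the example in a round $s\in E_i$, and sum over $u_s$. Three kinds of factor are affected.
\begin{itemize}
\item Fewer than $K$ lists $S_j$ contain this example, and all have $j>i$. Their factors do not involve $u_s$. By Lemma~\ref{lem:stable}, their product changes by a factor of at most $e^{4\xi K}=e^{\e/2}$.
\item The factor $A_i$ depends on round $s$ only through one bit. Its two possible values are within a factor $e^{\e/2}$ of each other.
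\item The sum $\sum_{u_s}Q_{S_i}(\mathbf x_{E_i},\mathbf u_{E_i})$ does not depend on the example, by~\eqref{eq:ns}.
\end{itemize}
The joint probability of the epochs and $\mathbf u_{-s}$ thus changes by a factor of at most $e^{\e}$. Summing over the divisions into epochs proves $\e$-DP.

\medskip\noindent\textbf{Counting mistakes.} We show below that, given any history before a cycle, the expected number of epochs in that cycle is at most $K/2$. By Markov's inequality, a further cycle then starts with probability at most $1/2$. The expected total number of epochs is therefore at most $K$. All monitors are accurate except with probability $1/T$, so
\[
\E[M]\le K(3\theta+1)+1 .
\]
With the first choice of parameters this is $O(d\Delta)=O(d^4\log(2d)\log(T)/\e)$. With the second it is $O(K^2(\kappa+\lambda)/\e)=(2d)^{O(d)}\log(T)/\e$.

Fix the start of a cycle. Let a subscript $t$ refer to the list of examples from that start up to round $t-1$. By realisability, $s_t^*$ is attained by a function in $\cF$. All scores are non-increasing in $t$, and $0\le s_t^*\le d$. Divide time greedily into \emph{stages}: a stage that starts with $s^*_t=a$ lasts as long as $s^*_t>a-1/4$. There are at most $4d+1\le5d$ stages. For a given stage, let $\cN$ be the set of candidates at its start. At every time $t$ of the stage:
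\begin{enumerate}
\item[(a)] every $f$ with $\gap_t(f)\le1/4$ has $s_t(f)>a-1/2$, belongs to $\cN$, and has $\omega_t(f)=e^{-\kappa\gap_t(f)}$;
\item[(b)] every $f$ with $\gap_t(f)>1/4$ has $\omega_t(f)\le e^{-\kappa\gap_t(f)}\le1/(8n)$.
\end{enumerate}

\noindent\textbf{Case I: oblivious adversary.} The scores are now deterministic. Within a stage, consider the non-increasing potential $Z_t=\sum_{f\in\cN}e^{\kappa s_t(f)}$, which stays in $[e^{\kappa(a-1/4)},ne^{\kappa a}]$. Cut the stage into intervals, starting a new one whenever $Z_t$ falls below $3/4$ of its value at the start of the current one. A stage has at most $1+(\kappa/4+\log n)/\log(4/3)\le2\kappa$ intervals, so there are at most $10d\kappa$ intervals in all.

Suppose an epoch starts at time $t$, in an interval whose last time is $t'$. Put $W=\sum_{f\in\cN}e^{-\kappa\gap_t(f)}\ge1$. Call $f$ \emph{good} if it makes fewer than $\theta$ errors in rounds $t,\dots,t'-1$. The term in $Z$ of any other function shrinks between $t$ and $t'$ by a factor of at least $e^{\kappa\theta/\Delta}>2$. Since $Z_{t'}\ge\frac34Z_t$, good functions contribute at least $W/2$ to $W$. By (a), (b) and Lemma~\ref{lem:count}, the drawn rule is a good function with probability at least
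\begin{equation}\label{eq:good}
\frac{W/2-1/8}{W+1/8+1/4}\ge\frac3{11}.
\end{equation}
Independently, the monitor is accurate with probability at least $3/4$. If both happen, no further epoch starts in this interval. As $\frac3{11}\cdot\frac34>\frac15$, at most $5$ epochs start in each interval in expectation. The expected total is at most $50d\kappa\le K/2$.

\medskip\noindent\textbf{Case II: adaptive adversary.} Call an epoch \emph{successful} if its rule is a function of gap at most $1/4$ and its monitor is accurate. These functions have total weight at least $1$, and all other rules have total weight at most $3/8$. Given the past, an epoch is thus successful with probability at least $\frac8{11}\cdot\frac34>\frac12$.

When a successful epoch ends, its function has made at least $\theta=\Delta$ further errors, so its score is at most $a-1$. By (a), the successful epochs that start in one stage use distinct members of $\cN$. A cycle therefore has at most $5dn$ successful epochs, and at most $10dn=K/2$ epochs in expectation.
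\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Connection to private prediction from experts}

An algorithm for $N$ experts chooses an index $i_t\in[N]$ in each round and then receives a loss vector in $\{0,1\}^N$. It is private if the sequence of indices is DP with respect to changing one loss vector. Independent boxes can serve as experts, and this makes a Littlestone class behave like a finite class.

\begin{proposition}\label{prop:experts}
Let $\Ldim(\cH)=d\ge1$. There is an $N$ with $\log N=O(d\log(T+d))$ such that every $(\e,\delta)$-DP algorithm $\cA$ for $N$ experts yields an $(\e,\delta)$-DP predictor. On any fixed stream, its expected regret to $\cH$ exceeds the worst-case expected regret of $\cA$ by at most $1$. On realisable streams, the worst case may be restricted to loss sequences with a zero-loss expert.
\end{proposition}
\begin{proof}
Run $N=\lceil\log(T)/\gamma\rceil$ independent boxes on all instances. Predict as box $i_t$ does, and give $\cA$ the errors of the boxes as losses. For two streams that differ in round $s$, equation~\eqref{eq:ns} lets us couple the boxes so that their answers agree in all other rounds. The two loss sequences then differ only in round $s$, and the view is the same function of the indices in both runs. This proves privacy. The losses are independent of the randomness of $\cA$. Except with probability $(1-\gamma)^N\le1/T$, some box agrees with a best $h\in\cH$ on the whole stream.
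\end{proof}

When some expert has zero loss, the $\e$-DP algorithm of~\cite{AFKT23} has expected regret $O(\log^2(NT)/\e)$. It gives $\E[M]=O(d^2\log^2(T)/\e)$, which improves on Theorem~\ref{thm:main} for short horizons. For general losses, \cite[Theorem 5]{Few26} gives an $\e$-DP algorithm with expected regret $(\sqrt T+1/\e)\,\mathrm{poly}(\log N,\log T)$. Every Littlestone class thus has an \emph{agnostic} pure DP predictor with regret $(\sqrt T+1/\e)\,\mathrm{poly}(d,\log T)$.

\subsection{Polynomial bounds against adaptive adversaries}

The exponential factor in the second part of Theorem~\ref{thm:main} arises because an adaptive adversary may learn the current rule and eliminate candidates one at a time. We can prevent this by following a noisy vote of several boxes whose identities stay hidden. The price is a higher power of $\log T$.

\begin{theorem}\label{thm:adaptive}
Every class of Littlestone dimension $d\ge1$ has an $\e$-DP predictor with $\E[M]=O(d^3\log^7(T)/\e^2)$ against every adaptive adversary.
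\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. Thus the polynomial overhead that Kaplan et al.~\cite{KMMNS23} obtained for $\delta>0$ is also available at $\delta=0$.

\subsection{Pure differentially private online learners}

If the representation dimension is finite, a hypothesis can be encoded by $O(\log T)$ bits, and a uniformly random codeword can replace the box. The rules of Section~\ref{sec:predictor} can then be released. This gives a complete classification in the model of~\cite{DSS24}. Call $\cH$ \emph{trivial} if it consists of one hypothesis or of two complementary ones.

\begin{theorem}\label{thm:learn}
If $\Rep(\cH)=R<\infty$ and $\Ldim(\cH)=d\geq1$, there is an $\e$-DP learner with
\[
\E[M]=O\bigl(d^3(d+R)\log(2d)\log(T)/\e\bigr)
\]
against every oblivious adversary. Consequently, for fixed $\cH$ and $\e$, the optimal expected number of mistakes of an $\e$-DP learner against oblivious adversaries is $O(1)$ if $\cH$ is trivial, $\Theta(\log T)$ if $\cH$ is non-trivial and $\Rep(\cH)<\infty$, and $\Theta(T)$ otherwise.
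\end{theorem}

The proof is in Appendix~\ref{app:learn}. The logarithmic upper bound is the new part. For the union of the line classes from Section~\ref{sec:related}, pure DP learners need $\Theta(T)$ mistakes, while pure DP predictors need $\Theta(\log T)$.

\subsection{Open problems}

For predictors, the worst-case coefficient of $\log(T)/\e$ lies between $d$ and $O(d^4\log(2d))$. Our algorithm pays for a whole hypothesis at every switch, even though successive hypotheses share much of their description. We expect that this can be avoided.

\begin{conjecture}[Optimal dependence on the dimension]
There is an absolute constant $C$ such that, for every class of Littlestone dimension $d$ and every fixed $\e$, some $\e$-DP predictor has $\E[M]\le Cd\log(T)/\e$ against oblivious adversaries for all large $T$.
\end{conjecture}

Proposition~\ref{prop:lower} needs an infinite class, and the lower bounds of~\cite{DSS24,LWY24} need the released hypotheses. For finite classes, we do not know whether the mistakes of a pure DP predictor must grow at all.

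\begin{conjecture}[Finite classes]
For every finite class and every $\e>0$, there are $\e$-DP predictors whose expected number of mistakes is bounded independently of $T$.
\end{conjecture}

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $p=1$ for the first statement and $p=d$ for the second. Fix $\beta\in(0,1)$, and put $r=\lfloor(1-\beta)\log(T)/\e\rfloor$ and $J=\lfloor T/(pr)\rfloor$. We may assume that $\E[M]\le pr$ on every realisable stream. Short streams are padded by repeating their last example.

Given a realisable prefix, suppose that there are examples $(x_1,b_1),\dots,(x_J,b_J)$ with the following property. For each $i$, both labels of $x_i$ are realisable after the prefix and the first $i-1$ of these examples. Append to the prefix $J$ blocks, where block $i$ consists of $r$ copies of $(x_i,b_i)$. Some block $i$ contains at most $pr/J$ expected mistakes. Flip the labels in that block and discard the later blocks. The resulting stream is realisable.

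Each prediction in block $i$ is preceded by fewer than $r$ changed examples. Applying Definition~\ref{def:dp} to them one at a time, the probability of predicting $1-b_i$ grows by a factor of at most $e^{\e r}$. The expected number of correct predictions in the flipped block is therefore at most $T^{1-\beta}pr/J=o(1)$. We have added $r-o(1)$ expected mistakes using at most $T/p$ rounds.

For an infinite class, start from the empty prefix. Choose $x_i$ on which the remaining hypotheses disagree, and choose $b_i$ so that infinitely many remain. For sets of size at most $d$, use fresh points and $b_i=0$. Each application of the argument adds one positive point, so it can be applied $d$ times. Letting $\beta\to0$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

Following~\cite{HKMMS20}, we use DP a second time, to hide internal randomness from the adversary. The two facts below enter only the mistake bound, so their parameter $\delta_0$ does not affect the privacy of the examples.

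\begin{fact}[Sparse vector; see {\cite[Section 2]{KMMNS23}}]\label{fact:svt}
Let $\e_0\leq1$. For adaptively chosen queries $q$ of sensitivity $1/k$, report whether $q+\mathrm{Lap}(b)\ge1/2$, and halt after $r$ positive reports. This is $(\e_0,\delta_0)$-DP if $b\ge C_1\sqrt r\log(r/\delta_0)/(k\e_0)$, where $C_1$ is an absolute constant.
\end{fact}

\begin{fact}[\cite{BNSSSU16}]\label{fact:gen}
Let $\e_0<1/3$, $\delta_0<\e_0/4$ and $k\ge\e_0^{-2}\log(4\e_0/\delta_0)$. Suppose that an $(\e_0,\delta_0)$-DP algorithm receives $k$ independent samples from a distribution and outputs a predicate. The empirical and true means of this predicate differ by $18\e_0$ or more with probability at most $\delta_0/\e_0$.
\end{fact}

\paragraph{The predictor} Assume $T\ge d$. Run $N=\lceil2T/\gamma\rceil$ independent boxes on all instances. For a large absolute constant $C$, put
\[
K=\lceil16\log N\rceil+1,\qquad k=\lceil CK\log^4(T)/\e\rceil,\qquad \eta=\frac{\e}{4kK},\qquad\theta=\lceil8/\eta\rceil .
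\]
The weight of a box is $e^{-\eta\ell}$, where $\ell$ is its number of errors so far. At the start of an epoch, draw $k$ indices independently from the distribution $\pi$ proportional to the weights. In each round, predict $1$ if the fraction of sampled boxes answering $1$, plus fresh Laplace noise of scale $b=1/(32\log T)$, is at least $1/2$. A monitor with parameter $\theta$ ends the epoch. After $K$ epochs, always predict $0$.

\paragraph{Privacy} Consider two streams that differ in round $s$. Couple the boxes as in Proposition~\ref{prop:experts}, and fix their answers and the noise added to the votes. Each of the at most $kK$ indices is drawn by a $2\eta$-DP exponential mechanism, for a total of $\e/2$. Given the indices, only one mistake bit differs, and only one monitor reads it. This costs another $\e/2$. The view is the same function of the indices and stopping times in both runs.

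\paragraph{Mistakes} We may fix a deterministic adversary. It can produce at most $2^T$ streams, one for each sequence of predictions. Regard each box as a deterministic function of its random seed and the instances so far. For each of these streams, the probability that every box errs on it is at most $(1-\gamma)^N\le e^{-2T}$. By a union bound, some box makes no error on the actual stream, except with probability $O(1/T)$.

Now condition on the seeds and on the history before an epoch. For a round $t$ of this epoch, let $\phi_t(i)$ indicate that box $i$ errs in round $t$. By symmetry of the noise, the mistake bits are distributed as the reports of Fact~\ref{fact:svt} for the means of $\phi_t$ over the $k$ sampled indices. The predicate $\phi_t$ depends on these indices only through earlier mistake bits.

Take $r=\min\{3\theta+1,T\}$, $\e_0=1/144$ and $\delta_0=\e_0T^{-4}$. Set $\phi_t=0$ once the epoch has ended or has had $r$ mistakes. Since $r=O(kK/\e)$, we have $\sqrt r\log^2T=O(k/\sqrt C)$. For large $C$, the conditions of both facts hold. Apply Fact~\ref{fact:gen} to each $\phi_t$, and take a union bound over rounds and epochs. Except with probability $O(1/T)$, every sample mean is within $1/8$ of $\E_\pi\phi_t$, the noise in every vote is at most $1/8$ in absolute value, and every monitor is accurate.

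On this event, each mistake has $\E_\pi\phi_t\ge1/4$. In a completed epoch, boxes of $\pi$-mass at least $1/8$ therefore err on at least $\theta/8$ of the first $\theta$ mistakes. Their weights at least halve, so the total weight falls to at most $15/16$ of its value. It starts at $N$ and never falls below $1$, so fewer than $K$ epochs are completed. Hence
\[
\E[M]\le K(3\theta+1)+O(1)=O(K^3\log^4(T)/\e^2),
\]
and $K=O(d\log T)$.\qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\paragraph{Encoding hypotheses} We adapt the minimax argument of~\cite{FX15} to $\cF$. Let $f\in\cF$, and let $P$ be a finitely supported distribution on $\cX$. The sets $\{x:h(x)\ne f(x)\}$, $h\in\cH$, have VC dimension at most $d$. By the net theorem~\cite{HW87}, some $O(d)$ points meet all of these sets that have mass more than $1/8$. Fix $c_0$ so that $m=c_0d$ points suffice. Some $h\in\cH$ agrees with $f$ on these points, and hence $P(h\ne f)\le1/8$.

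Let $V$ witness $\Rep(\cH)=R$, and add the two constant functions to it. Then
\[
\E_V\min_{v\in V}P(v\ne f)\le\tfrac34\cdot\tfrac38+\tfrac14\cdot\tfrac12=\tfrac{13}{32}.
\]
Randomised maps from $V$ to an index in $V$ form a convex, weak-$*$ compact set, on which the error at each $x$ is affine and continuous. By the minimax theorem, for each $f\in\cF$ one such map satisfies $\Pr[v(x)\ne f(x)]\le13/32$ for every $x$.

Draw $O(\log T)$ independent copies of $V$, and call them the \emph{codebook}. Encode $f$ by the list of chosen indices, and decode a list by majority vote. By Hoeffding's inequality, the decoded function agrees with $f$ on any fixed $T$ points with probability at least $0.99$. The number of codewords is at most $1/\gamma'$, where $\log(1/\gamma')=O((R+1)\log T)$.

\paragraph{The learner} Run the algorithm for oblivious adversaries from Section~\ref{sec:predictor}, with $\gamma'$ in place of $\gamma$ and a fresh codebook in each epoch. If the drawn rule is a function, encode it. If it is the box, take a uniformly random codeword. Release the decoded hypothesis throughout the epoch.

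For privacy, fix the codebooks. The unnormalised probability of a codeword $w$ is $\sum_f\omega_S(f)\Pr[f\text{ is encoded as }w]$ plus a data-independent term of at least $\gamma'/4$. The proof of Lemma~\ref{lem:stable} then shows that each codeword is $4\xi$-DP in $S$. An example affects one monitor and fewer than $K$ codewords, so the sequence of hypotheses is $\e$-DP.

For the mistakes, the probability in~\eqref{eq:good} is multiplied by $0.99$. Since $\frac3{11}\cdot0.99\cdot\frac34>\frac15$, Case~I is otherwise unchanged. Now $\kappa+\lambda=O((d+R)\log T)$, and $\E[M]=O(d\Delta)$ is the stated bound.

\paragraph{The three rates} Finite $R$ implies finite $d$~\cite{FX15}. Li et al.~\cite{LWY24} proved that every $\e$-DP learner for a non-trivial class makes $\Omega(\log T)$ expected mistakes on some realisable stream. This gives the middle case.

A single hypothesis needs no learning. For two complementary hypotheses, use blocks of lengths $1,2,4,\dots$, and choose the hypothesis of each block by the $\e$-DP exponential mechanism on the previous block. The wrong hypothesis errs on every example, so $\E[M]\le1+\sum_{j\ge0}2^{j+1}e^{-\e2^j/2}=O(1/\e)$.

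The last case is the argument of~\cite{BNS19,LWY24}. Suppose that, for some $T$, an $\e$-DP learner has $\E[M]\le T/8$ on all realisable streams. Run it on independent examples drawn from $P$ and labelled by $h\in\cH$. A uniformly chosen one of its hypotheses has error at most $1/4$ with probability at least $1/2$. By group privacy, on any one fixed stream it produces such a hypothesis with probability at least $e^{-\e T}/2$. Collecting the results of $\lceil4e^{\e T}\rceil$ independent runs on that stream shows that $\Rep(\cH)<\infty$.\qed

\end{document}
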